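# The Exact Privacy-Utility Frontier of Differentially-Private SGD in Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case error of Differentially-Private Stochastic Gradient Descent (DP-SGD) on smooth non-convex objectives exactly, in the limit of high dimension and small steps. Suppose the objective is $\beta$-smooth with initial gap $\Delta$, and the per-sample gradients have variance at most $\tau^2$. Xiao, Xiang, Wang and Devadas bounded the smallest gradient norm reached by normalized DP-SGD by an optimization term plus a bias of $15\tau$. Later analyses identified the order of the bias at every clipping threshold.**

We give one formula for every privacy budget and every family of monotone per-sample rescaling rules. With $n$ samples, dimension $d$ and $\zeta$-Gaussian differential privacy, put $\kappa=\sqrt d/(n\zeta)$. The best worst-case gradient norm $\mu$ over all rules solves

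$$\frac{\mu^3}{\mu^2+\tau^2}=\kappa\sqrt{2\beta\Delta-\mu^2}.$$

Hard clipping at the threshold $(\mu^2+\tau^2)/(2\mu)$ attains it with constant parameters. No predetermined schedule of small step sizes, noise levels and rescaling rules does better. For normalization, $\mu^3$ is replaced by $\mu(\mu^2-\tau^2)$. The result extends to noise with only a $p$-th moment, $1<p\le2$.

## 1. Introduction

DP-SGD [2] rescales each per-sample gradient to a bounded norm, averages the results, and adds Gaussian noise. Its user has to choose a rescaling rule, the step sizes, and a division of the privacy budget among the iterations. Aggressive rescaling biases the update. Mild rescaling leaves the signal small compared with the noise.

Xiao, Xiang, Wang and Devadas [1] studied this tradeoff assuming only a smooth average loss $F$ and per-sample gradients of variance at most $\tau^2$. For $T$ iterations of normalized DP-SGD with noise variance $\sigma^2$ per coordinate, their main theorem [1, Theorem 3.1] reads

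$$\mathbb E\min_k\|\nabla F(w_k)\|\le 4A_T+15\tau,\qquad A_T=\sqrt{\frac{2\beta\Delta(2+\sigma^2d)}{T}}. \tag{1}$$

They also proved an implicit bound for clipping. Koloskova, Hendrikx and Stich [3] showed that the bias at threshold $c$ has order $\min\{\tau,\tau^2/c\}$.

Bounds of this kind cannot compare two rules with the same rate. They also leave open whether a time-varying threshold, step size or noise level improves on a constant one. Both questions require the worst-case error itself, at a finite privacy budget.

### 1.1. Our Contribution

1) **Exact error.** We attach to each rule a scalar function, its *alignment profile*. Theorem 3.1 shows that the profile determines the worst-case error. This replaces both convergence theorems of [1, Section 3] by equalities.
2) **A lower bound for all schedules.** The step size, noise level and rule may change arbitrarily at each iteration. The lower bound loses only an additive $\beta\max_k\eta_k$, where the $\eta_k$ are the step sizes. This is the main technical step.
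3) **The optimal rule.** Hard clipping at an explicit threshold is optimal among all direction-preserving rules. At high accuracy, the smooth rule $g/(\|g\|+\gamma)$ of [7], [8] needs four times as many samples, even with the best $\gamma$.

We also give guarantees in every dimension. One of them replaces the bias in (1) by the spread of the per-sample gradient *norms*, which can be far smaller than $\tau$.

The main result sharpens known rates to exact values and does not change their exponents. Its lower bound is asymptotic in $n$ and $d$. It does not cover momentum, per-sample memory, or randomized or data-dependent schedules.

Section 2 fixes notation, Section 3 states the results and their implications, and Section 4 concludes. Proofs are in the appendices.

### 1.2. Related Works

**Clipped and Normalized DP-SGD Analysis**: Das et al. [4] obtained the exponent $(p-1)/(2p-1)$ for tuned clipping when the per-sample Lipschitz constants have a $p$-th moment. Khah et al. [5] gave high-probability bounds at arbitrary thresholds. Nekrasova et al. [6] matched the bias in convex problems up to constants. Normalization and its smoothed form were analyzed in [7], [8]. These works do not determine the exact error at a finite budget.

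**Worst-Case Analysis of SGD**: Our upper bound refines the descent argument of Ghadimi and Lan [9]. The closest lower bound is due to Drori and Shamir [10]. For unclipped SGD with arbitrary steps, they match the upper bound on the squared gradient norm up to a factor $2\sqrt2$. We borrow their idea of fitting the objective to the schedule, with one descent direction and many directions that absorb noise. In that construction the adversary chooses the direction of the noise. Here the added noise is isotropic, the drift is nonlinear, and no constant factor may be lost. Exact analyses are available for convex SGD [11] and for private regression in high dimension [12], [13].

**Extremal Moment Problems**: The explicit profiles in Lemma 3.1 come from the classical arguments of Cantelli and Scarf [14]. The two-point law used there is standard in heavy-tailed lower bounds [15]. Minimax optimality of clipped statistics goes back to Huber [16], and a recent version for a one-step regret game appears in [17].

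## 2. DP-SGD and Per-Sample Rescaling

### 2.1. Preliminaries and Notations

**Empirical Risk Minimization**: We minimize $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is continuously differentiable. The gradient $\nabla F$ is $\beta$-Lipschitz, and $F(w_0)-\inf F\le\Delta$. As in [1, Section 3], no smoothness bound is placed on the individual losses. We use the standard inequality

$$\|\nabla F(w)\|^2\le2\beta\,(F(w)-\inf F). \tag{2}$$

**Differential Privacy**: Adjacent datasets differ by adding or removing a sample, and the normalizing factor $n$ is public. A mechanism satisfies $\zeta$-Gaussian differential privacy ($\zeta$-GDP) if adjacent datasets are at least as hard to distinguish from its output as $\mathcal N(0,1)$ and $\mathcal N(\zeta,1)$.

We use two facts from [18]. A Gaussian mechanism whose ratio of sensitivity to standard deviation is $\zeta$ satisfies $\zeta$-GDP. An adaptive composition of $\zeta_k$-GDP mechanisms satisfies $(\sum_k\zeta_k^2)^{1/2}$-GDP.

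### 2.2. Rules and Schedules

**Definition 2.1** (Rule)**.** *A rule is a function $\psi:(0,\infty)\to[0,1]$ that is continuous. It acts on vectors and real numbers by $\phi(g)=\psi(\|g\|)\,g/\|g\|$, with $\phi(0)=0$. It is monotone if $\psi$ is nondecreasing.*

Clipping at $c$ is $\psi(t)=\min\{t/c,1\}$, with the usual factor $c$ absorbed into the step size. Normalization is $\psi\equiv1$, which we regard as $c=0$.

**Definition 2.2** (Schedule)**.** *A schedule $\mathcal S$ is a deterministic list $(\eta_k,s_k,\psi_k)_{k=1}^T$ of positive step sizes, positive noise levels and rules. It has budget $\kappa>0$ if $\sum_ks_k^{-2}\le\kappa^{-2}$.*

**DP-SGD**: Fix a sampling rate $q\in(0,1]$, with $nq\ge1$. The batch $B_k$ contains each sample independently with probability $q$, and

$$w_k=w_{k-1}-\eta_k\Big(\frac1{nq}\sum_{i\in B_k}\phi_k(\nabla f_i(w_{k-1}))+\frac{s_k}{\sqrt d}Z_k\Big), \tag{3}$$

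where the $Z_k\sim\mathcal N(0,I_d)$ are independent. Thus $s^2$ is the quantity $\sigma^2d$ in (1).

For $q=1$, a schedule with budget $\kappa=\sqrt d/(n\zeta)$ satisfies $\zeta$-GDP. The utility results hold for every fixed $q$. Statements about privacy refer to $q=1$.

## 3. Theoretical Analysis of the Exact Utility Loss

Fix $\beta,\Delta,\tau>0$ and $p\in(1,2]$. The case $p=2$ of the following is the assumption of [1].

**Assumption 3.1** (Bounded Sampling Noise)**.** *For every $w$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla F(w)\|^p\le\tau^p.$$

Define
$$\mathrm{Err}_{n,d}(\mathcal S)=\sup\ \mathbb E\min_{0\le k\le T}\|\nabla F(w_k)\|,$$
where the supremum is over all losses satisfying Section 2.1 and Assumption 3.1.

**Definition 3.1** (Alignment Profile)**.** *For $\rho>0$, let $m_\psi(\rho)$ be the infimum of $\mathbb E\phi(X)$ over finitely supported real random variables with $\mathbb EX=\rho$ and $\mathbb E|X-\rho|^p\le\tau^p$.*

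Let $\pi(\rho)$ be the unique solution in $(0,1)$ of
$$(1-\pi)+\pi^{1-p}(1-\pi)^p=(\tau/\rho)^p.$$
It is continuous and increasing. For $p=2$ it equals $\rho^2/(\rho^2+\tau^2)$.

**Lemma 3.1.**

*(i) If $\rho=\|\nabla F(w)\|>0$, then $\big\langle\nabla F(w),\frac1n\sum_i\phi(\nabla f_i(w))\big\rangle\ge\rho\,m_\psi(\rho)$.*

*(ii) The profile of a monotone rule is nondecreasing.*

*(iii) Every rule has $m_\psi(\rho)\le\pi(\rho)$. Equality holds for clipping at a threshold $c(\rho)$, which equals $(\rho^2+\tau^2)/(2\rho)$ when $p=2$.*

*(iv) Let $p=2$, $c\ge0$ and $\omega=\sqrt{\tau^2+(c-\rho)^2}$. The profile of clipping at $c$ is*
$$m_c(\rho)=\begin{cases}\dfrac{c+\rho-\omega}{2c},&\omega\le2c,\\[2mm]\dfrac{(\rho+c)^2-\tau^2}{(\rho+c)^2+\tau^2},&\omega>2c.\end{cases} \tag{4}$$

*Proof.* See Appendix A. □

We can now state the main result.

**Theorem 3.1.** *Let $\Psi$ be a nonempty family of monotone rules, or the family of all rules. Put $M(\rho)=\sup_{\psi\in\Psi}\max\{m_\psi(\rho),0\}$ and*
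$$\mu^*=\sup\big\{\mu>0:\ \mu^2\big(1+M(\mu)^2/\kappa^2\big)\le2\beta\Delta\big\}. \tag{5}$$

*(a) Every schedule with budget $\kappa$ and rules in $\Psi$ satisfies*
$$\liminf_{n,d\to\infty}\mathrm{Err}_{n,d}(\mathcal S)\ge\mu^*-\beta\max_k\eta_k.$$

*(b) For every $\varepsilon>0$, there is a constant schedule with budget $\kappa$, a rule in $\Psi$ and step size at most $\varepsilon$ such that*
$$\limsup_{n,d\to\infty}\mathrm{Err}_{n,d}(\mathcal S)\le\mu^*+\varepsilon.$$

*Proof.* See Appendix B for (b) and Appendix C for (a). □

The schedule is fixed while $n$ and $d$ grow. They may grow at any relative rate, including the rate $n=\sqrt d/(\kappa\zeta)$ that keeps privacy constant. The loss $\beta\max_k\eta_k$ tends to zero for step sizes of order $T^{-1/2}$, such as those in [1].

When $M$ is continuous, $\mu^*$ is the unique root of
$$\mu M(\mu)=\kappa\sqrt{2\beta\Delta-\mu^2}. \tag{6}$$

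Part (b) follows from a non-asymptotic bound.

**Theorem 3.2.** *Run (3) with constant $\eta$ and $s$ and a fixed monotone rule. Let $\mu>0$ satisfy $m:=m_\psi(\mu)\ge0$, and put*
$$V=2+s^2,\qquad H=\tfrac12\beta\eta^2TV,\qquad W=\eta T\mu m+\frac{\mu^2}{2\beta}-\Delta-H.$$
*If $W>0$, then*
$$\Pr\Big[\min_{0\le k\le T}\|\nabla F(w_k)\|>\mu\Big]\le\frac{8(\Delta+H)^2}{W^2}\Big(\frac1d+\frac1V+\frac1T\Big).$$

*Proof.* See Appendix B. □

Below, the *standard run* uses a fixed rule, constant $s$ and $\eta=\sqrt{2\Delta/(\beta VT)}$. Its output $\hat w$ is uniform on $w_0,\dots,w_{T-1}$. As in (1), $A_T=\sqrt{2\beta\Delta V/T}$. When $s^2=\kappa^2T$, this tends to $A=\kappa\sqrt{2\beta\Delta}$ as $T\to\infty$.

### 3.1. Normalized DP-SGD

**Corollary 3.1.** *For $p=2$ and normalization, $\mu^*$ solves*
$$\mu\,\frac{(\mu^2-\tau^2)_+}{\mu^2+\tau^2}=\kappa\sqrt{2\beta\Delta-\mu^2}.$$
*In every dimension, the standard run has $\mathbb E\|\nabla F(\hat w)\|\le A_T+\tau$.*

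*Proof.* See Appendix D. □

The constants $4$ and $15$ in (1) therefore both become $1$. Neither can be reduced further. The root tends to $\min\{\tau,\sqrt{2\beta\Delta}\}$ as $\kappa\to0$, and to $A/\sqrt{1+\kappa^2}$ as $\tau\to0$.

### 3.2. Clipped DP-SGD

For a prescribed threshold and $p=2$, substituting the positive part of (4) into (6) gives the exact counterpart of [1, Theorem 3.2]. When the rule may be chosen freely, we obtain the following frontier.

**Corollary 3.2.** *Over all rules, $\mu^*$ solves $\mu\,\pi(\mu)=\kappa\sqrt{2\beta\Delta-\mu^2}$. Clipping at constant thresholds approaching $c(\mu^*)$ attains this value in the sense of Theorem 3.1(b). As $\kappa\to0$,*
$$\mu^*=(1+o(1))\,\tau^{\frac p{2p-1}}A^{\frac{p-1}{2p-1}}.$$
*For $p=2$ and every dimension, the standard run with $c=\tfrac12(\tau^4/A_T)^{1/3}$ has*
$$\mathbb E\|\nabla F(\hat w)\|\le A_T+(\tau^2A_T)^{1/3}.$$

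*Proof.* See Appendix D. □

### 3.3. Implications

**Sample Size**: Consider a target $\mu<\sqrt{2\beta\Delta}$ with $M(\mu)>0$. By (5), the critical sample size under $\zeta$-GDP is
$$n^*=\frac{\sqrt d}{\zeta}\cdot\frac{\sqrt{2\beta\Delta-\mu^2}}{\mu M(\mu)}.$$
Two families of rules are thus compared by the ratio of their profiles. The next result gives the factor of four stated in Section 1.1.

**Proposition 3.1.** *Let $p=2$, and let $\Psi$ consist of the rules $\psi(t)=t/(t+\gamma)$ with $\gamma>0$. Then $M(\mu)/\pi(\mu)\to1/4$ as $\mu\to0$.*

*Proof.* See Appendix D. □

**Polarization**: The extremal law behind Lemma 3.1(iii) gives zero gradient to some samples and a large gradient to the rest. A similar polarization was observed experimentally in [1]. For normalization, some spread in the norms is necessary for the smallest gradient to stay away from zero.

**Proposition 3.2.** *Let $p=2$. Suppose that at every $w$ the numbers $\|\nabla f_i(w)\|$ have mean absolute deviation at most $\nu$ about their mean. For $\delta_0\in(0,1)$, the standard run with normalization satisfies, with probability at least $1-\delta_0$,*
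$$\min_k\|\nabla F(w_k)\|\le\nu+A_T/\delta_0+\sqrt{\tau A_T/\delta_0}.$$

*Proof.* See Appendix D. □

One can always take $\nu\le\tau$. If the norms are equal, $\nu=0$ however much the directions disagree.

## 4. Conclusion and Prospects

In high dimension and with small steps, the alignment profile determines the worst-case utility of DP-SGD. Constant hard clipping attains the best value over all rules and predetermined schedules. A better worst-case guarantee must therefore come from outside this class or from further structure in the loss. We leave open whether the term $\beta\max_k\eta_k$ can be removed, and what the exact frontier is over all private algorithms.

## References

[1] H. Xiao, Z. Xiang, D. Wang, and S. Devadas. A theory to instruct differentially-private learning via clipping bias reduction. In *IEEE Symposium on Security and Privacy*, 2023.

[2] M. Abadi et al. Deep learning with differential privacy. In *ACM CCS*, 2016.

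[3] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023.

[4] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. In *ICML*, 2023.

[5] S. V. Khah, S. Chezhegov, S. Farahmand, S. Horváth, and E. Gorbunov. Differentially private Clipped-SGD: High-probability convergence with arbitrary clipping level. *arXiv:2507.23512*, 2025.

[6] A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. *arXiv:2610.28107*, 2026.

[7] Z. Bu, Y.-X. Wang, S. Zha, and G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. *arXiv:2206.07136*, 2022.

[8] X. Yang, H. Zhang, W. Chen, and T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. *arXiv:2206.13033*, 2022.

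[9] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[10] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

[11] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. *arXiv:2610.42048*, 2026.

[12] C. Dwork, P. Tankala, and L. Zhang. Differentially private learning beyond the classical dimensionality regime. *arXiv:2411.13682*, 2024.

[13] S. Bombari, J. Luo, I. Seroussi, and M. Mondelli. High-dimensional private linear regression with optimal rates. *arXiv:2505.16329*, 2025.

[14] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

[15] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

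[16] P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.

[17] Regret-minimax clipping under unknown gradient noise. *arXiv:2612.49485*.

[18] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

## Appendix A. Proof of Lemma 3.1

**(i)** Let $g=\nabla f_i(w)$ for a uniform index $i$. Let $t$ be the cosine of its angle with $\nabla F(w)$, with $t=0$ if $g=0$. Given $g$, let $X=\pm\|g\|$ with probabilities $(1\pm t)/2$. With $e=\nabla F(w)/\rho$,
$$\mathbb E[X\mid g]=\langle e,g\rangle,\quad\mathbb E[\phi(X)\mid g]=\langle e,\phi(g)\rangle,\quad\mathbb E[(X-\rho)^2\mid g]=\|g-\rho e\|^2.$$
Since $p\le2$, conditional Jensen gives $\mathbb E|X-\rho|^p\le\tau^p$. So $X$ is feasible in Definition 3.1, and the claim follows.

**(ii)** For a monotone rule, $\phi$ is nondecreasing on $\mathbb R$. Shifting a feasible law to the left lowers its mean, preserves its central moment, and cannot increase $\mathbb E\phi$.

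**(iii)** Write $\pi=\pi(\rho)$ and $u=\rho/\pi$. Let $X^*$ equal $u$ with probability $\pi$, and $0$ otherwise. It has mean $\rho$ and $p$-th central moment $\tau^p$. Hence $m_\psi(\rho)\le\pi\psi(u)\le\pi$.

For the equality, put
$$J(x)=|x-\rho|^p,\qquad D(x)=J(x)-J(u)-J'(u)(x-u),\qquad Q=1-D/D(0).$$
Strict convexity of $J$ gives $D(0)>0$ and $Q'(0)>0$. The function $Q$ is concave, is at most $1$, and vanishes at $0$. Set $c(\rho)=1/Q'(0)$. For clipping at $c=c(\rho)$,
$$Q(x)\le\min\{1,x/c\}\le\phi(x).$$
Every feasible $X$ has $\mathbb ED(X)\le\mathbb ED(X^*)=(1-\pi)D(0)$. Therefore $\mathbb E\phi(X)\ge\pi$. For $p=2$, $D(x)=(x-u)^2$ and $c(\rho)=u/2$.

**(iv)** Suppose $\omega\le2c$. We have $c\phi(x)\ge\min\{x,c\}=(x+c-|x-c|)/2$ and $\mathbb E|X-c|\le\omega$. This gives the lower bound in (4). The law on $\{c-\omega,c+\omega\}$ with mean $\rho$ has variance $\tau^2$ and attains it, because $c-\omega\ge-c$.

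Suppose $\omega>2c$. Put $y=\rho+c$ and $u=(y^2+\tau^2)/y$, so that $u>4c$. Let
$$Q(x)=1-2\big(1-(x+c)/u\big)^2.$$
Then $Q\le1$ everywhere and $Q\le-1$ for $x\le-c$. If $c>0$ and $x\ge-c$, also $Q(x)\le-1+4(x+c)/u\le x/c$. Hence $Q\le\phi$, and
$$\mathbb E\phi(X)\ge\mathbb EQ(X)\ge2y/u-1=\frac{y^2-\tau^2}{y^2+\tau^2}.$$
For $c>0$, the law on $\{-c,u-c\}$ with mean $\rho$ attains this value. For $c=0$, it is approached by two-point laws with mean $\rho$ and variance $\tau^2$ whose lower atom increases to $0$. □

## Appendix B. Proofs of Theorem 3.2 and Theorem 3.1(b)

Write (3) as $w_k=w_{k-1}-\eta Y_k$, where $Y_k=G_k+sZ_k/\sqrt d$. Put $g_k=\nabla F(w_{k-1})$, and let $\mathbb E_k$ and $\mathrm{Var}_k$ be conditional on the history before step $k$.

**Moments.** Independent sampling and $nq\ge1$ give $\mathbb E_k\|G_k\|^2\le2$. Thus $\mathbb E_k\|Y_k\|^2\le V$. They also give
$$\mathrm{Var}_k\langle g_k,Y_k\rangle\le\|g_k\|^2(1+s^2/d).$$
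With $b=nq$, we have $\|G_k\|\le|B_k|/b$ and $\mathbb E|B_k|^4\le b^4+6b^3+7b^2+b\le15b^4$. The three terms in the expansion of $\|Y_k\|^2$ are uncorrelated, so
$$\mathrm{Var}_k\|Y_k\|^2\le15+8s^2/d+2s^4/d\le4V^2.$$

**Descent.** Smoothness gives
$$F(w_k)-F(w_{k-1})\le-\eta\langle g_k,\mathbb E_kG_k\rangle+H/T+D_k, \tag{7}$$
where
$$D_k=-\eta\langle g_k,Y_k-\mathbb E_kY_k\rangle+\tfrac12\beta\eta^2\big(\|Y_k\|^2-\mathbb E_k\|Y_k\|^2\big)$$
is a martingale difference.

Let $I_k$ indicate that $\|\nabla F(w_j)\|>\mu$ for all $j<k$. When $I_k=1$, Lemma 3.1(i) and (ii) give $\langle g_k,\mathbb E_kG_k\rangle\ge\mu m\ge0$. The stopped gap
$$F(w_0)-\inf F+\sum_{j<k}I_j\big(F(w_j)-F(w_{j-1})\big)$$
is nonnegative, and by (7) its expectation is at most $\Delta+H$. It equals $F(w_{k-1})-\inf F$ when $I_k=1$. By (2), $\mathbb E[I_k\|g_k\|^2]\le2\beta(\Delta+H)$.

Orthogonality of martingale differences now yields
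$$\begin{aligned}\mathbb E\Big(\sum_{k=1}^TI_kD_k\Big)^2&\le4\beta\eta^2T(\Delta+H)(1+s^2/d)+8H^2/T\\&\le8(\Delta+H)^2\Big(\frac1V+\frac1d+\frac1T\Big).\end{aligned}$$

Suppose all $T+1$ gradient norms exceed $\mu$. Then every $I_k$ equals $1$, and (2) gives $F(w_T)-\inf F\ge\mu^2/(2\beta)$. Summing (7) shows that $\sum_kI_kD_k\ge W$. Chebyshev's inequality proves Theorem 3.2. □

**Proof of Theorem 3.1(b).** Let $\mu=\mu^*+\varepsilon/2$. The minimum gradient norm never exceeds $\|\nabla F(w_0)\|\le\sqrt{2\beta\Delta}$, so we may assume $\mu^2<2\beta\Delta$.

By (5), some monotone $\psi\in\Psi$ has $m=m_\psi(\mu)>0$ and $\mu^2(1+m^2/\kappa^2)>2\beta\Delta$. For the family of all rules, take the clipping rule of Lemma 3.1(iii).

Choose $s^2=\kappa^2T$ and $\eta=\mu m/(\beta V)$. Then $\eta T\mu m=2H$. As $T\to\infty$, we have $\eta\to0$,
$$H\to\frac{\mu^2m^2}{2\beta\kappa^2},\qquad W\to\frac{\mu^2(1+m^2/\kappa^2)}{2\beta}-\Delta>0.$$
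Theorem 3.2 gives $\mathrm{Err}_{n,d}\le\mu+O(1/d+1/T)$, with a constant independent of $n$, $d$ and large $T$. Fixing $T$ large enough proves the claim. □

## Appendix C. Proof of Theorem 3.1(a)

The hard objective is a valley with one coordinate $x$ along its floor and $d-1$ transverse coordinates $y$. Noise pushes the iterate up the walls, which keeps the gradient large. If the schedule reduces the noise, the iterate slides down and the floor must become steeper. We shape the walls so that the floor can always steepen in time, and we charge its drop to the privacy budget.

**Step 1: Scaling.** Let $\bar\eta=\max_k\eta_k$. There is nothing to prove unless $\beta\bar\eta<\mu^*$. Fix $\mu'\in(\beta\bar\eta,\mu^*)$, and put
$$\theta=\beta\bar\eta/\mu',\qquad\mu=(1-\theta)\mu'=\mu'-\beta\bar\eta.$$
By Lemma 3.1, $M$ is nondecreasing. So the function in (5) is strictly increasing, and there is $\bar M>M(\mu')$ with $\mu'^2(1+\bar M^2/\kappa^2)\le2\beta\Delta$.

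Translate $w_0$ to $0$. Measure gradients in units of $\mu$, lengths in units of $\mu'/\beta$, and losses in units of $\mu\mu'/\beta$. Rescale $\tau$, the step sizes and the arguments of the rules accordingly. The iteration keeps the form (3), with the same $s_k$, and now
$$\eta_k\le\theta,\qquad m_{\psi_k}(\rho)<\bar M\quad\text{for }\rho\le1/(1-\theta).$$
It suffices to construct losses satisfying Assumption 3.1 such that $F$ is $1/(1-\theta)$-smooth,
$$F(0)-\inf F\le\frac{1+\bar M^2/\kappa^2}{2(1-\theta)}, \tag{8}$$
and every $\|\nabla F(w_k)\|$ converges in probability to a number at least $1$. The theorem then follows by letting $\mu'\uparrow\mu^*$.

**Step 2: Noise laws.** For each $k$ and $\rho\ge1$, there is a finitely supported $X$ such that

- $\mathbb EX=\rho$, $\mathbb E|X-\rho|^p<\tau^p$, and $X$ has no atom at $0$;
- $\lambda:=\mathbb E\phi_k(X)$ lies in $[0,1]$, and $\lambda\le\bar M$ if $\rho\le1/(1-\theta)$.

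If $\rho>1/(1-\theta)$, take $X\equiv\rho$. Otherwise start from a feasible law with $\mathbb E\phi_k<\bar M$. Mix in a small point mass at $\rho$ to make the moment inequality strict. Move any atom at $0$ slightly left and the atom at $\rho$ slightly right, preserving the mean. The first move cannot increase $\mathbb E\phi_k$, and the second changes it continuously. Finally, if $\mathbb E\phi_k<0$, mix in more mass at $\rho$ until $\mathbb E\phi_k=0$.

**Step 3: The walls.** For $R\ge0$, define
$$\Gamma(R)=\max_{0\le\ell\le1}(\ell-\ell^2R)=\begin{cases}1-R,&R\le1/2,\\1/(4R),&R\ge1/2.\end{cases} \tag{9}$$
The function $\Gamma$ is positive and decreasing, and $R\,\Gamma(R)$ is nondecreasing. Put
$$b(r)=\sqrt{1-\Gamma(r^2)},\qquad P(r)=\int_0^rb(u)\,du.$$
For $r\le1/\sqrt2$ we have $b(r)=r$. Beyond that point, $b'(r)=1/(4r^3b(r))\in(0,1]$. Thus $0\le b'\le1$ and $0\le b(r)/r\le1$. These are the radial and tangential Hessian eigenvalues of $y\mapsto P(\|y\|)$. That function is therefore $1$-smooth, with minimum $0$ at the origin.

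**Step 4: The limiting trajectory.** We define triples $(x_k,r_k,a_k)$ with $a_k>0$ and $a_k^2\ge\Gamma(r_k^2)$, starting from $(0,0,1)$. Set
$$\rho_k=\sqrt{a_k^2+b(r_k)^2}\ge1.$$
Given the triple at $k-1$, take $X_k$ and $\lambda_k$ from Step 2 with mean $\rho_{k-1}$. Put $h_k=\eta_k\lambda_k/\rho_{k-1}\in[0,\theta]$, and let
$$\begin{aligned}x_k&=x_{k-1}+h_ka_{k-1},\\r_k^2&=\big(r_{k-1}-h_kb(r_{k-1})\big)^2+\eta_k^2s_k^2,\\a_k&=\max\Big\{(1-h_k)a_{k-1},\ \sqrt{\Gamma(r_k^2)}\Big\}.\end{aligned} \tag{10}$$

We claim that
$$(1-h_k)a_{k-1}\le a_k\le\frac{a_{k-1}}{1-h_k}, \tag{11}$$
$$C_k:=\tfrac12(a_{k-1}+a_k)\big(a_k-(1-h_k)a_{k-1}\big)\le\frac{\bar M^2}{2(1-\theta)s_k^2}. \tag{12}$$

Write $a,r,\rho$ for the values at $k-1$. Put $h=h_k$, $t=(1-h)^2$ and $N=\eta_k^2s_k^2$. Since $b(r)\le r$, we have $r_k^2\ge tr^2+N$. The monotonicity properties of $\Gamma$ give
$$\Gamma(r_k^2)\le\Gamma(tr^2)\le\Gamma(r^2)/t\le a^2/t,$$
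which proves (11).

If $a_k=(1-h)a$, then $C_k=0$. Otherwise $a_k^2=\Gamma(r_k^2)\le\Gamma(tr^2+N)$. Let $\ell$ attain the maximum in (9) at $tr^2+N$. Then
$$a_k^2\le t(\ell-\ell^2r^2)+(1-t)\ell-\ell^2N\le t\,\Gamma(r^2)+(1-t)\ell-\ell^2N.$$
Because $a^2=\Gamma(r^2)+\rho^2-1$, it follows that
$$0<a_k^2-ta^2\le(1-t)\ell-\ell^2N-t(\rho^2-1). \tag{13}$$

The right side of (13) is at most $1-t\rho^2$. Hence $\rho<1/(1-h)\le1/(1-\theta)$, and so $\lambda_k\le\bar M$. Using $1-t\le2h$ and $\rho\ge1$ in (13),
$$a_k^2-ta^2\le2h\ell-\ell^2N\le\frac{h^2}N=\frac{\lambda_k^2}{\rho^2s_k^2}\le\frac{\bar M^2}{s_k^2}.$$
Finally, $a+a_k\le(a_k+(1-h)a)/(1-\theta)$. This proves (12).

**Step 5: The floor.** Define $U:\mathbb R\to\mathbb R$ by $U(0)=0$ and $U'(x_k)=-a_k$, interpolating $U'$ linearly between these points. This is consistent: if $x_k=x_{k-1}$, then $h_k=0$, and (11) gives $a_k=a_{k-1}$. To the left of $0$, set $U'=-1$. To the right of $x_T$, let $U'$ rise with slope $1$ until it reaches $0$, and then remain $0$.

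By (11), $U'$ is $1/(1-\theta)$-Lipschitz. Integrating and telescoping,
$$U(0)-\inf U=\sum_{k=1}^Th_ka_{k-1}\frac{a_{k-1}+a_k}2+\frac{a_T^2}2=\frac12+\sum_{k=1}^TC_k.$$
For $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, set
$$F(w)=U(x)+P(\|y\|).$$
This function is $1/(1-\theta)$-smooth. By (12) and the budget constraint, it satisfies (8). On the set $\Sigma_k=\{x=x_k,\ \|y\|=r_k\}$, it has a constant value $F_k$ and gradient norm $\rho_k$.

**Step 6: The individual losses.** The pairs $(x_k,r_k)$ are distinct, because $x_k$ is nondecreasing and $r_k>r_{k-1}$ whenever $x_k=x_{k-1}$. Choose $\varepsilon>0$ with $(1+2\varepsilon)^p\,\mathbb E|X_k-\rho_{k-1}|^p<\tau^p$ for all $k$.

For $1\le k\le T$, choose a smooth function $\chi_k$ of $(x,\|y\|^2)$ with values in $[0,1]$ that equals $1$ near $\Sigma_{k-1}$. Take the supports compact, disjoint, and small enough that $\|\nabla F\|\le(1+\varepsilon)\rho_{k-1}$ on the $k$-th one. Define
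$$\Phi_k=\chi_k\cdot\delta\sin\Big(\frac{F-F_{k-1}}{\delta\rho_{k-1}}\Big).$$
For sufficiently small $\delta>0$, we have $\|\nabla\Phi_k\|\le1+2\varepsilon$ everywhere. On $\Sigma_{k-1}$, we have $\nabla\Phi_k=\nabla F/\rho_{k-1}$. None of these choices depends on $n$ or $d$.

For each $n$, choose $n$ values in the support of $X_k$ whose empirical law converges to that of $X_k$ as $n\to\infty$. Subtract their average to obtain $\xi_{k,1},\dots,\xi_{k,n}$. Set
$$f_i=F+\sum_{k=1}^T\xi_{k,i}\Phi_k.$$
These losses average to $F$. Since the supports are disjoint, Assumption 3.1 holds at every $w$ for all large $n$.

**Step 7: Convergence.** We show by induction that the coordinates $(x,\|y\|)$ of $w_k$ converge in probability to $(x_k,r_k)$ as $n,d\to\infty$. This holds at $k=0$.

Assume it at $k-1$. Let $\hat y$ be the direction of the transverse part of $w_{k-1}$, chosen arbitrarily if that part is zero. Define the unit vector
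$$e=\big(-a_{k-1},\ b(r_{k-1})\hat y\big)/\rho_{k-1}.$$
The gradients of $F$ and of each $\Phi_j$ have the form $(u_1,u_2\hat y)$, where $u_1$ and $u_2$ are continuous functions of $(x,\|y\|)$ that do not depend on $d$. The $\xi_{j,i}$ are uniformly bounded. Therefore, in probability,
$$\max_i\big\|\nabla f_i(w_{k-1})-(\rho_{k-1}+\xi_{k,i})e\big\|\to0.$$

For large $n$, the numbers $|\rho_{k-1}+\xi_{k,i}|$ lie in a fixed compact subset of $(0,\infty)$. On any fixed annulus, $\phi_k$ has a modulus of continuity independent of $d$. Hence
$$\Big\|\frac1n\sum_i\phi_k(\nabla f_i(w_{k-1}))-\lambda_ke\Big\|\to0$$
in probability. The sampling error has second moment at most $1/(nq)\to0$.

The vector $s_kZ_k/\sqrt d$ is independent of the past. In probability, its norm tends to $s_k$, while its components along the $x$-axis and along $\hat y$ tend to $0$. Substituting these limits into (3) gives the first two lines of (10), which completes the induction.

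Thus $\|\nabla F(w_k)\|\to\rho_k\ge1$ in probability for each of the finitely many $k$. By Step 1, the theorem follows. □

## Appendix D. Proofs of the Corollaries and Propositions

**Corollaries 3.1 and 3.2.** The equations for $\mu^*$ follow from (6) and Lemma 3.1. The proof of Theorem 3.1(b) uses the thresholds $c(\mu^*+\varepsilon/2)$, which tend to $c(\mu^*)$ by the formula in Appendix A. The asymptotic expression follows from $\pi(\rho)\sim(\rho/\tau)^{p/(p-1)}$ as $\rho\to0$.

For the standard run, $\Delta/(\eta T)=\beta\eta V/2=A_T/2$. Let $\rho=\|\nabla F(\hat w)\|$. Summing (7), taking expectations and applying Lemma 3.1(i) gives
$$\mathbb E[\rho\,m_\psi(\rho)]\le A_T, \tag{14}$$
where the product is read as $0$ when $\rho=0$. For normalization,
$$\rho\,m_0(\rho)=\rho-\tau\,\frac{2\rho\tau}{\rho^2+\tau^2}\ge\rho-\tau,$$
which proves Corollary 3.1.

For clipping, put $b=\tau^2/(4c)$. We claim that $m_c(\rho)\ge(\rho-b)/(\rho+c)$.

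- In the first case of (4), $m_c(\rho)=2(\rho-b)/(c+\rho+\omega)$. The claim follows for either sign of $\rho-b$, since $\omega\le c+\rho$ exactly when $\rho\ge b$.
- In the second case, $m_c(\rho)\ge1-\tau/(\rho+c)$, and $\tau\le b+c$.

The function
$$\frac{\rho(\rho-b)}{\rho+c}=\rho-(b+c)+\frac{c(b+c)}{\rho+c}$$
is convex. By Jensen's inequality and (14), $z=\mathbb E\rho$ satisfies $z(z-b)\le A_T(z+c)$.

Let $\mu_0=(\tau^2A_T)^{1/3}$. The stated threshold gives $b=\mu_0/2$ and $A_Tc=\mu_0^2/2$. Thus $z(z-\mu_0/2-A_T)\le\mu_0^2/2$, which forces $z\le\mu_0+A_T$. □

**Proposition 3.1.** For every real $x$, we have $x/(\gamma+|x|)\ge x/\gamma-x^2/\gamma^2$. Taking $\gamma=2(\mu^2+\tau^2)/\mu$ gives $M(\mu)\ge\pi(\mu)/4$.

For the upper bound, fix $u>\tau$. For small $\mu$, put $l=\tau^2/(u-\mu)-\mu>0$. The law on $\{-l,u\}$ with mean $\mu$ has variance $\tau^2$, and direct calculation gives
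$$\mathbb E\phi(X)=\frac{\gamma\mu-K}{(\gamma+u)(\gamma+l)},\qquad K=\frac{ul(u-l-2\mu)}{u+l}.$$
For small $\mu$ we have $K>0$. So, for every $\gamma$,
$$\mathbb E\phi(X)\le\frac{(\gamma\mu-K)_+}{\gamma^2}\le\frac{\mu^2}{4K}.$$
As $\mu\to0$, $K\to\tau^2(u^2-\tau^2)/(u^2+\tau^2)$. Letting $u\to\infty$ gives $\limsup_{\mu\to0}M(\mu)/\pi(\mu)\le1/4$. □

**Proposition 3.2.** Fix $w$, and let $g=\nabla f_i(w)$ for a uniform index $i$. Put $\rho=\|\nabla F(w)\|$ and $\bar R=\mathbb E\|g\|\le\rho+\tau$. For normalization,
$$\bar R\,\mathbb E\phi(g)=\nabla F(w)-\mathbb E\big[(\|g\|-\bar R)\phi(g)\big].$$
The last expectation has norm at most $\nu$. Therefore, for $\rho>\nu$,
$$\langle\nabla F(w),\mathbb E\phi(g)\rangle\ge\frac{\rho(\rho-\nu)}{\rho+\tau}.$$

Let $L=A_T/\delta_0$ and $\mu=\nu+L+\sqrt{\tau L}$. For $\rho>\mu$, we have $\rho(\rho-\nu-L)\ge\tau L$, so the right side above is at least $L$.

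Multiply (7) by the indicators $I_k$ for this $\mu$, sum, and take expectations. This gives
$$\eta\,(L-A_T/2)\sum_{k=1}^T\Pr[I_k=1]\le\Delta.$$
Each probability in the sum is at least $\Pr[\min_k\|\nabla F(w_k)\|>\mu]$. That probability is therefore at most $(A_T/2)/(L-A_T/2)\le\delta_0$. □
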